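# The Swendsen-Wang Algorithm Mixes Rapidly on All Planar Graphs If and Only If $q\le 4$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the Swendsen-Wang algorithm for the ferromagnetic $q$-state Potts model, without external field, can be torpid on planar graphs. For $q\le4$ we prove that its mixing time on every planar graph with $m$ edges is $O(m^{2+\log_4q}\log m)$, uniformly in the couplings. The bound extends to every fixed orientable surface, and to Glauber dynamics for the random cluster model with real $q\in[1,4]$. It gives a fully polynomial randomized approximation scheme for the three- and four-state Potts ferromagnets on planar graphs. For $q>4$, both algorithms need exponential time on the square grid at a suitable temperature. Our main inequality also shows that for $1\le q<4$ there is no latent heat on any doubly periodic planar lattice.

## 1 Introduction

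A Monte Carlo Markov chain is useful, whether for approximate counting or for the simulation of a physical system, only if it reaches equilibrium quickly. For the Potts model the standard choice is the Swendsen-Wang algorithm, which recolors whole clusters and so moves freely among the ordered phases. Borgs, Chayes, Frieze, Kim, Tetali, Vigoda and Vu [6] showed that it can nevertheless be *torpid*. On a torus of any dimension $d\ge2$, with sufficiently many colors, it is trapped at the transition point by the coexistence of order and disorder. This refuted the working assumption that the algorithm is rapid at all temperatures.

In this paper we ask when that assumption is correct, and we answer the question in two dimensions. With at most four colors, no choice of planar graph and ferromagnetic couplings makes the algorithm torpid. With five or more, the square grid already does. We also use the relation between mixing and phase structure in the direction opposite to [6], and deduce a statement about equilibrium from our bound on the dynamics.

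Let $G=(V,E)$ be a graph with $n$ vertices and $m\ge2$ edges; loops and multiple edges are allowed. Each edge has a coupling $0<\beta_e<\infty$, and we put $p_e=1-e^{-\beta_e}$. For a coloring $\sigma:V\to[q]$, let $D(\sigma)$ be the set of bichromatic edges. For $A\subset E$, let $c(A)$ be the number of components, or *clusters*, of $(V,A)$. The Potts measure and the random cluster measure are

$$\mu(\sigma)=\frac1Z\prod_{e\in D(\sigma)}e^{-\beta_e},\qquad \phi(A)=\frac1Z\,q^{c(A)}\prod_{e\in A}p_e\prod_{e\notin A}(1-p_e).\tag{1}$$

They have the same partition function $Z$, and $\phi$ makes sense for all real $q>0$. We write $\tau_{SW}$ for the mixing time of the Swendsen-Wang algorithm, and $\tau_{GD}$ for that of the Glauber dynamics for $\phi$, which updates one edge at a time. See Section 3.

For $q=2$, Guo and Jerrum [20] proved rapid mixing on every graph. For $q\le1$, an efficient sampler on every graph is given in [1]. For $q\ge3$ some restriction on the graph is needed. Gore and Jerrum [18] proved torpid mixing on the complete graph, and Goldberg and Jerrum [17] showed that for $q>2$ approximating $Z$ is at least as hard as approximately counting independent sets in bipartite graphs.

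In two dimensions, the known results concern mainly the square lattice with constant coupling. Away from the transition point, mixing on boxes is rapid (Ullrich [25], Blanca and Sinclair [5]; see [4] for spin dynamics at high temperature in all dimensions). At the transition point, Gheissari and Lubetzky [14] obtained a polynomial bound of unspecified degree for $q=3$ and a quasi-polynomial bound for $q=4$; see [16] for non-integer $q$. They also proved torpid mixing on the torus for $q>4$, using [9] and extending [6], [7]. These results rest on the detailed theory of the square lattice model. We know of no earlier polynomial-time algorithm for $q=3$ or $q=4$ that covers all planar graphs and all temperatures.

Throughout the paper,
$$\alpha=\log_4q .$$
We say that $G$ has genus at most $g$ if it can be drawn without crossings on the closed orientable surface of genus $g$.

**Theorem 1** *Let $G$ have genus at most $g$ and arbitrary ferromagnetic couplings. There is an absolute constant $K_1$ such that:*

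**(a)** *For $q\in\{2,3,4\}$, $\ \tau_{SW}\le K_1q^{g}m^{2+\alpha}\log m$.*

**(b)** *For real $q\in[1,4]$, $\ \tau_{GD}\le K_1q^{g}m^{2+\alpha}\log m$.*

**(c)** *For fixed $g$ and fixed rational $q\in[1,4]$, there is a fully polynomial randomized approximation scheme for $Z$, with $G$ and rational $p_e$ as input.*

On the $L\times L$ torus and all its subgraphs, (a) gives $\tau_{SW}=O(L^{4+\log_2q}\log L)$ at every temperature. Part (c) approximates the Tutte polynomial of a planar graph at all rational points $x,y>1$ with $1\le(x-1)(y-1)\le4$. The approximability of the Tutte polynomial in this quadrant is a question of Welsh [27]. For $q=3,4$, exact evaluation on planar graphs is #P-hard [26].

Our second result shows that the range of $q$ cannot be enlarged.

**Theorem 2** *For every real $q>4$ there are $K_2,K_3>0$ with the following property. On the $L\times L$ grid with free boundary, at the constant coupling given by $e^\beta-1=\sqrt q\,e^{K_2/L}$, we have $\tau_{GD}\ge e^{K_3L}$ for all large $L$. If $q$ is an integer, then also $\tau_{SW}\ge e^{K_3L}$.*

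Theorem 2 is a variant of the bottleneck arguments of [14], [15]. Theorem 1 follows from a variance inequality. For a function $F$ of $A$, let $\mathrm{Var}_eF$ be its conditional variance given the states of all edges other than $e$.

**Theorem 3** *Let $G$ have genus at most $g$, and let $1\le q\le4$. If $F$ depends on the states of only $k$ edges, then*
$$\mathrm{Var}_\phi F\le q^{g+1}k^{\alpha}\sum_{e\in E}\phi(\mathrm{Var}_eF).\tag{2}$$

For $q=1$ this is the Efron-Stein inequality. For $q<4$ it shows that the fraction of open edges in any large set is concentrated, and this leads to our last result. By a *planar lattice* we mean a connected, locally finite graph drawn in the plane without crossings, invariant under translations by $\mathbf Z^2$, and with finitely many orbits of edges.

**Theorem 4** *Let $1\le q<4$. On every planar lattice with $\mathbf Z^2$-invariant ferromagnetic couplings, the free and wired infinite-volume random cluster measures coincide. In particular, the three-state Potts model has no latent heat on any planar lattice.*

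This was known on the square lattice [12] and on isoradial graphs [10], in both cases including $q=4$. For the Ising case see [23]. Theorem 4 does not cover $q=4$, and it makes no claim about continuity of the magnetization.

Finally, we describe the method and its sources. We use the classical loop representation [3], in which each boundary curve of a cluster has weight $\sqrt q$. For loop weight 2, we attach to each configuration a matrix indexed by pairs of edges. The matrix has one positive eigenvalue, and its weighted $(e,f)$ entry is unchanged when $f$ is flipped. Both properties survive when all entries are raised to a power $\alpha\in[0,1]$, which is how the range $1\le q\le4$ arises. We then expand a function one edge at a time, as in the Clark-Ocone formula, and the two properties bound the coefficients.

Matrices with one positive eigenvalue are central to [1], and their behavior under fractional entrywise powers is classical [2]. We also recall that a 2026 OpenAI preprint on counting common bases of two matroids balances a flow one coordinate at a time against an indefinite quadratic form. We have not compared the details, and we claim no priority for that scheme. The proof of Theorem 3 below is self-contained.

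## 2 Mixing Time

Let $P$ be an ergodic chain on a finite set, reversible with respect to $\pi$. All our chains have non-negative eigenvalues. Let $\gamma$ be the spectral gap, let $\Delta_x(t)$ be the variation distance between $P^t(x,\cdot)$ and $\pi$, and put $d(t)=\max_x\Delta_x(t)$. The mixing time is
$$\tau=\min\{t:2d(t)\le e^{-1}\}.$$

We need the following standard bounds [22]. First,
$$2\Delta_x(t)\le \pi(x)^{-1/2}e^{-\gamma t}.\tag{3}$$
Second, $2d(t)\ge(1-\gamma)^t\ge1-\gamma t$, so that
$$\tau\ge1/(2\gamma).\tag{4}$$
Third, for every non-empty proper subset $S$ of the state space,
$$\gamma\le\Phi_S=\frac{\sum_{x\in S,\,y\notin S}\pi(x)P(x,y)}{\pi(S)\pi(\bar S)}.\tag{5}$$

## 3 MCMC Algorithms

We call the edges of $A$ *open* and the others *closed*, and we write $\nabla_eF(A)=F(A\cup\{e\})-F(A\setminus\{e\})$.

**Glauber Dynamics:** From an edge set $A$,

**G1** Pick a uniformly random edge $e$.

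**G2** Make $e$ open with probability $b_e$ and closed otherwise. Here $b_e=p_e$ if the ends of $e$ are connected in $A\setminus\{e\}$, and $b_e=p_e/(p_e+q(1-p_e))$ if they are not.

The number $b_e$ is the conditional probability under $\phi$ that $e$ is open. Hence $\gamma_{GD}$ is the largest constant for which
$$\gamma_{GD}\,\mathrm{Var}_\phi F\le\frac1m\sum_e\phi(\mathrm{Var}_eF)\quad\text{for all }F.\tag{6}$$
For $q\ge1$ we have
$$b_e\le p_e,\qquad 1-b_e\le q(1-p_e).\tag{7}$$

**Swendsen-Wang Algorithm:** From a coloring $\sigma$,

**SW1** Form $A$ by including each monochromatic edge $e$ independently with probability $p_e$.

**SW2** Give each cluster of $A$ an independent uniformly random color.

These are the two conditional distributions of the Edwards-Sokal measure [13] on pairs $(\sigma,A)$, whose marginals are $\mu$ and $\phi$. We write $\mathbf E$ for expectation under this measure.

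Let $\mathcal KF=\mathbf E(F\mid\sigma)$, viewed as a map from mean-zero functions in $L^2(\phi)$ to mean-zero functions in $L^2(\mu)$. On such functions, the chain of colorings acts as $\mathcal K\mathcal K^*$ and the chain of edge sets acts as $\mathcal K^*\mathcal K$. Both have gap $\gamma_{SW}=1-\|\mathcal K\|^2$.

The next comparison is due to Ullrich [25]. We include a proof because our couplings are not constant.

**Lemma 1** *For integer $q\ge2$, $\ \gamma_{SW}\ge\gamma_{GD}/q$.*

**Proof:** Fix $F=F(A)$ and an edge $e$. Given $\sigma$ and $A\setminus\{e\}$, the edge $e$ is open with probability $p_e\mathbf 1_{e\notin D(\sigma)}$. Therefore
$$\mathbf E\,\mathrm{Var}(F\mid\sigma)\ge\mathbf E\,\mathrm{Var}(F\mid\sigma,A\setminus\{e\})=(1-p_e)\,\phi\big(\mathbf 1_{e\in A}(\nabla_eF)^2\big).$$
By (7), the right side is at least $q^{-1}\phi\big(b_e(1-b_e)(\nabla_eF)^2\big)=q^{-1}\phi(\mathrm{Var}_eF)$. Averaging over $e$ and using (6), we get $\mathbf E\,\mathrm{Var}(F\mid\sigma)\ge q^{-1}\gamma_{GD}\mathrm{Var}_\phi F$. This says that $\|\mathcal K\|^2\le1-\gamma_{GD}/q$. □

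The following lemma removes all dependence on the couplings when we pass from the gap to the mixing time.

**Lemma 2** *For $1\le q\le4$, each of the two chains satisfies $\tau\le K\gamma^{-1}m\log m$, where $\gamma$ is its gap and $K$ is an absolute constant.*

**Proof in appendix**

## 4 Boundary Cycles

Fix a drawing of $G$ on an oriented surface of genus $g$. Isolated vertices do not affect $\phi$, so we assume that there are none. Each edge consists of two half-edges, or *darts*, and we identify the edge with this pair.

Let $\rho$ be the permutation that sends a dart to the next dart around its vertex, and let $t_e$ be the transposition of the two darts of $e$. For $A\subset E$ define
$$\pi_A=\rho\circ\prod_{e\in A}t_e,$$
and let $\ell(A)$ be the number of cycles of $\pi_A$.

**Lemma 3** *For each $A$ there is an integer $0\le g(A)\le g$ such that*
$$c(A)=\tfrac12\big(n-|A|+\ell(A)\big)+g(A).$$

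**Proof:** Consider a thin neighborhood of $(V,A)$ in the surface. Iterating $\pi_A$ traces its boundary: we run along a dart if its edge is open, pass over it if its edge is closed, and then turn to the next dart. So the neighborhood has $\ell(A)$ boundary curves. It has $c(A)$ components and Euler characteristic $n-|A|$. If $g(A)$ is the sum of the genera of its components, then $n-|A|=2c(A)-2g(A)-\ell(A)$. Since it is a subsurface, $g(A)\le g$. □

Give each dart a positive *mass*; the masses will be chosen in Section 5. Let $H_A(i)$ be the total mass of the cycle of $\pi_A$ that contains the dart $i$. If $i\ne j$ lie on the same cycle, let $d_A(i,j)$ be the total mass of the darts $\pi_A(i),\pi_A^2(i),\dots$ up to and including $j$. Thus $d_A(i,j)+d_A(j,i)=H_A(i)$. Define
$$B_A(i,j)=\begin{cases}H_A(i)H_A(j)&\text{if $i,j$ lie on different cycles,}\\ 2\,d_A(i,j)\,d_A(j,i)&\text{if $i\neq j$ lie on the same cycle,}\\0&\text{if }i=j.\end{cases}$$
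For edges $e$ and $f$, possibly equal, we sum over their darts:
$$x_e(A)=\sum_{i\in e}H_A(i),\qquad y_{ef}(A)=\sum_{i\in e}\sum_{j\in f}B_A(i,j).$$
All of these numbers are strictly positive.

Flipping an edge $f$ multiplies $\pi_A$ by a transposition. Hence in one of the two configurations $A\cup\{f\}$ and $A\setminus\{f\}$, the darts of $f$ lie on two different cycles, of masses $H$ and $H'$ say. In the other, these two cycles are merged into one. We call the two configurations *split* and *merged* at $f$, and we put
$$\kappa_f=\frac{(H+H')^2}{HH'}.$$
This function of $A$ does not depend on the state of $f$.

**Lemma 4** **(a)** *For all edges $e,f$, the functions $2^{\ell}x_f$ and $2^{\ell}y_{ef}$ do not depend on the state of $f$.*

**(b)** *In a configuration that is merged at $f$, $\ x_f^2/y_{ff}=\kappa_f$.*

**Proof:** Merging lowers $\ell$ by one, so for (a) we must show that it doubles $x_f$ and $y_{ef}$. Let $f=\{u,v\}$. In the split configuration, let the two cycles be $(u,u_1,\dots,u_r)$, of mass $H$, and $(v,v_1,\dots,v_s)$, of mass $H'$. The merged cycle is
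$$(u,v_1,\dots,v_s,v,u_1,\dots,u_r),$$
and on it $d(u,v)=H'$ and $d(v,u)=H$. Thus $x_f$ changes from $H+H'$ to $2(H+H')$, and $y_{ff}=2B(u,v)$ changes from $2HH'$ to $4HH'$. This proves (b), and (a) for $x_f$ and $y_{ff}$.

For $e\ne f$, it suffices to show that $B(i,u)+B(i,v)$ doubles for every dart $i\notin f$. If $i$ lies on neither cycle, this sum equals $H(i)\,x_f$, which doubles. Otherwise, by symmetry, we may take $i$ to be one of $u_1,\dots,u_r$. Put $a=d(u,i)$ and $b=d(i,u)$ in the split configuration, so that $a+b=H$. Before merging, the sum is
$$2ab+HH'.$$
After merging, we have $d(u,i)=a+H'$, $d(i,u)=b$, $d(v,i)=a$ and $d(i,v)=b+H'$. The sum is then
$$2(a+H')b+2a(b+H')=2(2ab+HH').\qquad\square$$

The next lemma is where the restriction $q\le4$ enters.

**Lemma 5** *For $0\le\alpha\le1$, every $A$, and all real numbers $z_e$,*
$$\sum_{e,f}z_ez_f\,y_{ef}^{\alpha}\le\Big(\sum_ez_ex_e^\alpha\Big)^2.\tag{8}$$

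**Proof:** Let $N(i,j)=H(i)H(j)-B(i,j)$. This vanishes unless $i$ and $j$ lie on the same cycle.

Consider one cycle, of mass $H$. Choose two of its darts independently, with probabilities proportional to their masses, and cut the cycle just before each of them. Distinct darts $i,j$ fall into different pieces with probability $2d(i,j)d(j,i)/H^2$. Hence
$$N(i,j)=H^2\Pr(i\text{ and }j\text{ lie in the same piece}),$$
and this also holds for $i=j$. The indicator matrix of a partition is positive semidefinite. Therefore $N$ is positive semidefinite, with non-negative entries.

Summing over the darts of each edge and rescaling, we see that the matrix
$$R_{ef}=1-\frac{y_{ef}}{x_ex_f}$$
is positive semidefinite, with entries in $[0,1)$. For $0\le\alpha\le1$, the power series of $1-(1-z)^\alpha$ has non-negative coefficients. By the Schur product theorem, the matrix with entries
$$1-(1-R_{ef})^\alpha=1-\frac{y_{ef}^\alpha}{x_e^\alpha x_f^\alpha}$$
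is positive semidefinite. Evaluating its quadratic form at the vector $(z_ex_e^\alpha)$ gives (8). □

## 5 Random Clusters on a Surface

In this section we prove Theorems 3 and 1. Let $1\le q\le4$, so that $\sqrt q=2^\alpha$ with $0\le\alpha\le1$.

Let $\nu$ be the product measure under which $e$ is open with probability $r_e$, where
$$\frac{r_e}{1-r_e}=\frac{p_e}{\sqrt q\,(1-p_e)}.$$
Put $w=2^{\alpha\ell}/\nu(2^{\alpha\ell})$, and define the probability measure $\psi(A)=w(A)\nu(A)$. By Lemma 3,
$$\phi(A)\ \propto\ q^{g(A)}\,\psi(A).\tag{9}$$
In particular, $\phi=\psi$ for a planar drawing.

Write $X_e=x_e^\alpha$ and $Y_{ef}=y_{ef}^\alpha$. Raising Lemma 4(a) to the power $\alpha$, we see that
$$wX_f\ \text{ and }\ wY_{ef}\ \text{ do not depend on the state of }f.\tag{10}$$
Finally, let $\chi_e=(\mathbf 1_{e\in A}-r_e)/\sqrt{r_e(1-r_e)}$. If $U$ does not depend on the state of $e$, then for every $F$,
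$$\nu(U\chi_e)=0,\qquad\nu(U\chi_e^2)=\nu(U),\qquad\nu(U\chi_eF)=\sqrt{r_e(1-r_e)}\;\nu(U\nabla_eF).\tag{11}$$

Number the edges $1,\dots,m$. Let $\mathcal F_e$ be generated by the states of the edges $1,\dots,e$, with $\mathcal F_0$ trivial.

**Lemma 6** *If $\psi(F)=0$, there are $\mathcal F_{e-1}$-measurable functions $a_e$ such that*
$$F=\sum_{e=1}^ma_e\chi_eX_e.\tag{12}$$

**Proof:** We choose $a_1,a_2,\dots$ in turn so that the remainders $F_e=F-\sum_{f\le e}a_f\chi_fX_f$ satisfy $\psi(F_e\mid\mathcal F_e)=0$. This holds for $e=0$, and for $e=m$ it is (12).

Suppose that it holds for $e-1$, and fix the states of the edges before $e$. Then
$$\psi(F_{e-1}\mid\mathcal F_e)\qquad\text{and}\qquad\psi(\chi_eX_e\mid\mathcal F_e)=\chi_e\,\psi(X_e\mid\mathcal F_e)$$
are functions of the state of $e$ alone. The first has conditional mean zero by the induction hypothesis. So does the second, since by (10) and (11), $\psi(U\chi_eX_e)=\nu(U\,wX_e\,\chi_e)=0$ for every $\mathcal F_{e-1}$-measurable $U$. The second function is not zero, because $X_e>0$.

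The mean-zero functions on a two-point space form a line. So the first function is a multiple of the second, and we take $a_e$ to be that multiple. □

In the next lemma, $\mathrm{Var}_e$ is taken with respect to $\psi$.

**Lemma 7** *For every choice of masses and every $F$,*
$$\mathrm{Var}_\psi F\le\sum_e\psi\big(\kappa_e^\alpha\,\mathrm{Var}_eF\big).$$

**Proof:** We may assume that $\psi(F)=0$, and expand $F$ as in (12). Applying Lemma 5 in each configuration, with $z_e=a_e\chi_e$, gives
$$\psi(F^2)\ge\sum_{e,f}\nu\big(a_e\chi_e\,a_f\chi_f\,wY_{ef}\big).$$
If $e<f$, none of $a_e$, $\chi_e$, $a_f$ and $wY_{ef}$ depends on the state of $f$, so the term vanishes by (11). The terms with $e>f$ vanish by symmetry. Using (10) and (11) on the diagonal, we obtain
$$\psi(F^2)\ge\sum_e\nu\big(a_e^2\,wY_{ee}\big).\tag{13}$$

On the other hand, (12), (10) and (11) give
$$\psi(F^2)=\sum_e\nu\big(a_e\,wX_e\,\chi_eF\big)=\sum_e\sqrt{r_e(1-r_e)}\;\nu\big(a_e\,wX_e\,\nabla_eF\big).$$
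By the Cauchy-Schwarz inequality and (13),
$$\psi(F^2)\le\sum_er_e(1-r_e)\,\nu\Big(\frac{(wX_e)^2}{wY_{ee}}\,(\nabla_eF)^2\Big).\tag{14}$$

Fix $e$. Let $w_0$ and $w_1$ be the values of $w$ with $e$ closed and open, and let $\bar w=(1-r_e)w_0+r_ew_1$. The ratio in (14) does not depend on the state of $e$, so we may evaluate it in the merged configuration. There $w=\min(w_0,w_1)$, and Lemma 4(b) shows that
$$\frac{(wX_e)^2}{wY_{ee}}=\kappa_e^\alpha\min(w_0,w_1)\le\kappa_e^\alpha\,\frac{w_0w_1}{\bar w}.$$
Under $\psi$, the states of the other edges have density $\bar w$ with respect to $\nu$. Moreover,
$$\mathrm{Var}_eF=r_e(1-r_e)\,\frac{w_0w_1}{\bar w^{2}}\,(\nabla_eF)^2.$$
Hence the $e$th term of (14) is at most $\psi(\kappa_e^\alpha\mathrm{Var}_eF)$. □

**Proof of Theorem 3:** Give mass 1 to the darts of the $k$ edges on which $F$ depends, and mass $\eta>0$ to all other darts. Only these $k$ edges contribute to the sum in Lemma 7. For each of them we have $H,H'\ge1$, so that
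$$\kappa_e=(H+H')\Big(\frac1H+\frac1{H'}\Big)\le2(2k+2m\eta).$$
Letting $\eta\to0$ and using $(4k)^\alpha=qk^\alpha$, we obtain (2) for $\psi$, with constant $qk^\alpha$.

By (9), there is $a>0$ with $a\psi\le\phi\le q^ga\psi$. For either measure, the variance of $F$ is the minimum of the mean of $(F-U)^2$ over constants $U$. Similarly, the mean of $\mathrm{Var}_eF$ is the minimum over functions $U$ that do not depend on the state of $e$. Passing from $\psi$ to $\phi$ therefore multiplies the left side of (2) by at most $q^ga$, and the right side by at least $a$. The theorem follows. □

**Proof of Theorem 1:** Theorem 3 with $k=m$, together with (6) and Lemma 1, gives
$$\gamma_{GD}\ge q^{-g-1}m^{-1-\alpha},\qquad\gamma_{SW}\ge q^{-g-2}m^{-1-\alpha}.$$
Parts (a) and (b) now follow from Lemma 2.

For (c) we use the standard reduction from counting to sampling [21]. For any edge $e$,
$$Z(G)=\frac{(1-p_e)Z(G\setminus e)}{\phi(e\notin A)}=\frac{p_eZ(G/e)}{\phi(e\in A)}.$$
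By (b), we can sample from $\phi$ to within variation distance $\delta$ in time polynomial in the input size and $\log(1/\delta)$. With high probability, a preliminary sample identifies one of the two denominators that is at least $1/3$. Polynomially many further samples estimate it to relative error $\varepsilon/(4m)$. We then repeat with $G\setminus e$ or $G/e$, which again has genus at most $g$. After at most $m$ rounds, the product of the estimates determines $Z$ to relative error $\varepsilon$, with probability at least $3/4$. □

## 6 Swendsen-Wang Algorithm on a Square Grid

Here we prove Theorem 2. Let $q>4$. Let $\phi^0$ and $\phi^1$ be the free and wired measures on $\mathbf Z^2$ at the transition point $p/(1-p)=\sqrt q$, and let $u^0$ and $u^1$ be their edge densities. We use the FKG inequality and monotonicity in boundary conditions [19], and two further results.

- By [9], $u^0<u^1$. Moreover, there are $c,C>0$ such that the $\phi^0$-probability that a given vertex is connected to $\ell_\infty$-distance at least $s$ is at most $Ce^{-cs}$.
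- By [25], $\gamma_{SW}\le C'\gamma_{GD}\,m\log m$ on every graph with constant coupling, where $C'$ is an absolute constant.

Let $\Lambda$ be the $L\times L$ grid, and let $\phi_t$ be its random cluster measure with $p/(1-p)=\sqrt q\,e^t$. We take
$$t=\frac{K_2}{L},\qquad K_2=\frac{8\log q}{u^1-u^0},\qquad r=\frac{c}{300\,t}.$$
Let $S_s$ be the event that every cluster has $\ell_\infty$-diameter at most $s$.

**Lemma 8** *For $1\le s\le r$ and every edge $e$,*
$$\phi_t(\overline{S_{s/3}}\mid S_s)\le CL^2e^{-cs/6},\qquad\phi_t(e\in A\mid S_s)\le e^{50ts^2}u^0.$$

**Proof:** Fix a vertex $x$. Let $\mathcal E$ be either the event that $x$ is connected to distance at least $s/3$, or the event that a given edge at $x$ is open. Let $W$ be the set of vertices of $\Lambda$ within distance $2s$ of $x$, and let $U$ be the set of vertices of $W$ that are not connected to $\Lambda\setminus W$. On $S_s$, the vertex $x$ and its neighbors lie in $U$.

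Condition on $U$ and on all edges that do not have both ends in $U$. The remaining edges, of which there are at most $50s^2$, are distributed according to the free measure $\phi_{U,t}$. As a function of these edges, $S_s$ is decreasing and $\mathcal E$ is increasing. By the FKG inequality and monotonicity,
$$\phi_t(\mathcal E\mid S_s)\le\max_U\phi_{U,t}(\mathcal E)\le e^{50ts^2}\max_U\phi_{U,0}(\mathcal E)\le e^{50ts^2}\phi^0(\mathcal E).$$
This gives the second bound. For the first, sum over $x$ and use $50ts^2\le cs/6$. □

**Lemma 9** *As $L\to\infty$, $\ \phi_t(\overline{S_r})\ge(u^1-u^0)/2-o(1)$.*

**Proof:** Consider the wired measure on $\Lambda$ at $t=0$. It is at most $q^{4L}\phi_0$, and under it each edge is open with probability at least $u^1$. By convexity of $t\mapsto\log\phi_0(e^{t|A|})$ and Jensen's inequality,
$$t\,\phi_t(|A|)\ge\log\phi_0(e^{t|A|})\ge tu^1m-4L\log q .$$
Since $m\ge L^2$, our choice of $K_2$ gives $\phi_t(|A|)/m\ge(u^0+u^1)/2$.

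Let $s_0$ be the first term of the sequence $r,r/3,r/9,\dots$ that is at most $L^{1/3}$. Applying the first bound of Lemma 8 to the preceding terms gives $\phi_t(S_r\setminus S_{s_0})=o(1)$. The second bound gives $\phi_t(e\in A\mid S_{s_0})\le u^0+o(1)$. Hence
$$\phi_t(|A|)/m\le u^0+\phi_t(\overline{S_r})+o(1).$$
Comparing the two estimates proves the lemma. □

**Proof of Theorem 2:** We apply (5) to the Glauber dynamics with $S=S_r$. Opening one edge merges at most two clusters, so for large $L$ no single step leads from $S_{r/3}$ to $\overline{S_r}$. By Lemmas 8 and 9,
$$\gamma_{GD}\le\frac{\phi_t(\overline{S_{r/3}}\mid S_r)}{\phi_t(\overline{S_r})}=O(L^2e^{-cr/6}).$$
For integer $q$, the same bound holds for $\gamma_{SW}$ up to a polynomial factor. Since $r$ is a positive multiple of $L$, the theorem follows from (4). □

## 7 Planar Lattices

We now prove Theorem 4. We use the standard properties of the free and wired measures $\phi^0$ and $\phi^1$ [19, Chapters 4 and 6], whose proofs apply to any planar lattice. In particular, $\phi^0$ is stochastically dominated by $\phi^1$, the one-sided derivatives of the free energy are given by their edge probabilities, and $\phi^1$ is dual to the free measure on the dual lattice. We also need the following theorem.

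**Non-coexistence** (Sheffield [24]; see [11, Theorem 1.5]). *On a planar lattice, there is no $\mathbf Z^2$-invariant, positively associated measure on edge configurations under which, almost surely, both the configuration and its dual have a unique infinite cluster.*

For an invariant measure, the *edge density* is the probability that an edge is open, averaged over the orbits of edges. Let $u^0$ and $u^1$ be the edge densities of $\phi^0$ and $\phi^1$. Let $G_L$ be the quotient of the lattice by $L\mathbf Z^2$. It has genus at most one.

**Lemma 10** *Let $1\le q<4$ and suppose that $u^0<u<u^1$. Then there is a weak limit $\phi_\infty$ of random cluster measures on the graphs $G_L$, with couplings converging to the given ones, that has edge density $u$ conditionally on every invariant event of positive probability.*

**Proof:** Multiply all the odds $p_e/(1-p_e)$ by $e^t$, and put
$$P_L(t)=\frac1{|E(G_L)|}\log\sum_Aq^{c(A)}\prod_{e\in A}\frac{e^tp_e}{1-p_e}.$$
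This function is convex, and its derivative is the edge density on $G_L$. It converges to a limit $P(t)$. Free and wired boxes give the same limit, since changing the boundary condition changes the logarithm by $O(L)$.

At $t=0$, edge probabilities in free boxes are at most those of $\phi^0$, and in wired boxes they are at least those of $\phi^1$. By convexity, for $\delta>0$,
$$P(0)-P(-\delta)\le\delta u^0,\qquad P(\delta)-P(0)\ge\delta u^1.$$
Hence $P_L'(-\delta)<u<P_L'(\delta)$ for large $L$. We can therefore choose $t_L\to0$ with $P_L'(t_L)=u$. Let $\phi_\infty$ be a subsequential limit of the corresponding measures.

Take a square array of fundamental domains, containing $k$ edges in all, and let $F$ be the fraction of these edges that are open. Then $\phi_\infty(F)=u$. Theorem 3 applies on each $G_L$ and gives, in the limit,
$$\mathrm{Var}_{\phi_\infty}F\le\tfrac14q^2k^{\alpha-1}.$$
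Since $\alpha<1$, we have $F\to u$ in $L^2$ as the array grows. Conditionally on an invariant event, the mean of $F$ is the conditional edge density, whatever the size of the array. This density must therefore equal $u$. □

**Proof of Theorem 4:** Suppose that $\phi^0\ne\phi^1$. By stochastic domination, $u^0<u^1$. Choose $u$ strictly between them, and let $\phi_\infty$ be as in Lemma 10. This measure is invariant, and it inherits positive association and uniform finite energy from the measures on $G_L$. By the theorem of Burton and Keane [8], the configuration and its dual each have at most one infinite cluster, almost surely.

Let $\mathcal N$ be the event that there is no infinite cluster. For a finite set of vertices $W$, let $U$ be the set of vertices of $W$ that are not connected to the complement of $W$. Given $U$ and the edges not inside $U$, the edges inside $U$ are distributed according to the free measure on $U$. This is a local property of the measures on $G_L$, so it passes to the limit. The event $\mathcal N$ is not affected by changing finitely many edges. Hence, for every edge $e$,
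$$\phi_\infty(\mathcal N,\ e\subset U,\ e\in A)\le\phi^0(e\in A)\,\phi_\infty(\mathcal N).$$
On $\mathcal N$ we have $e\subset U$ for all large $W$. So if $\phi_\infty(\mathcal N)>0$, the edge density given $\mathcal N$ is at most $u^0$, contrary to Lemma 10. Thus an infinite cluster exists almost surely.

The same argument applies to the dual configuration. If the event that there is no infinite dual cluster had positive probability, the edge density given this event would be at least $u^1$, again contrary to Lemma 10.

Thus both the configuration and its dual almost surely have a unique infinite cluster, which contradicts non-coexistence. We conclude that $\phi^0=\phi^1$. The one-sided derivatives of the free energy then agree, so there is no latent heat. □

## Appendix

## A Proof of Lemma 2

**Proof:** Let $\delta=1/(200m)$. Call an edge *strong* if $1-p_e\le\delta$ and *weak* if $p_e\le\delta$. Call $A$ *regular* if it contains every strong edge and no weak edge. For regular $A$, each factor $p_e$ or $1-p_e$ in (1) is at least $\delta$. Since $c(\cdot)$ varies by at most $m$, it follows that $\phi(A)\ge(\delta/q)^m$.

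We claim that, from any start, the edge set $A_t$ of either chain is regular with probability at least $24/25$ at some time $t=O(m\log m)$.

For the Glauber dynamics, (7) shows that a given strong edge is closed, or a given weak edge is open, with probability at most $4\delta+(1-1/m)^t$.

For the Swendsen-Wang algorithm, a weak edge is open with probability at most $\delta$. An edge of $A_t$ is monochromatic after recoloring, and any other edge is monochromatic with probability at least $1/q\ge1/4$. So for a strong edge $e$,
$$\Pr(e\notin A_{t+1})\le\delta+\tfrac34\Pr(e\notin A_t),$$
and hence $\Pr(e\notin A_t)\le4\delta+(3/4)^{t-1}$. In both cases the claim follows by summing over the edges.

By (3), from a regular set, a further $\lceil\gamma^{-1}(3+\frac m2\log(q/\delta))\rceil$ steps bring the edge set within variation distance $e^{-3}/2$ of $\phi$. For the Swendsen-Wang algorithm, step SW2 maps $\phi$ to $\mu$ and does not increase variation distance. Since $1/25+e^{-3}/2<1/(2e)$, the lemma follows. □
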